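# A Short Proof of Single Proxy Identification under Deterministic Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Xu and Gretton (2025) that one proxy identifies a causal effect when the outcome is a deterministic function of the treatment and a hidden confounder. The theorem offers two alternative hypotheses, each treated by its own argument. We show that the second hypothesis implies the first, because it forces the confounder to be a function of the potential outcome. The whole theorem then rests on one identity between conditional expectations. We also prove the accompanying existence theorem by a direct check that needs no adjoint operator and no conditional independence.

## 1 Introduction

The effect of an action cannot usually be read off from records of past actions. If farmers apply more fertilizer to poorer soil, for example, heavily fertilized fields may show the lowest yields. Soil quality is then a "confounder" of the "treatment" and the "outcome." Often the confounder is unrecorded and we see only a noisy "proxy" for it, such as a soil test. Without further structure, one proxy does not determine the causal effect (Kuroki and Pearl, 2014).

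Xu and Gretton (2025) supply such structure by assuming that the treatment and the confounder determine the outcome. They define a *bridge function* through an equation in the observed variables and show that a solution exists (their Theorem 3.1). Their main result (their Theorem 3.3) is that averaging any solution over the proxy gives the causal effect. This holds under either a conditional independence condition or an "informative outcome" condition, and the two cases are proved separately.

We prove both theorems from one observation: once the treatment is fixed, *every function of the outcome is a function of the confounder*, so it can be inserted into a completeness condition. For the main theorem, this turns the informative outcome case into an instance of the other case. For the existence theorem, it shows that the residual of the natural series solution is zero. Each proof takes a few lines and uses only basic properties of conditional expectation and orthonormal series.

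Section 2 fixes the setting, and Section 3 states and discusses the results. Appendix A contains the complete proofs, Appendix B compares them with earlier ones, and Appendix C treats an alternative convention for null sets.

**Related Work.** *Proxy causal learning (PCL)* uses two proxies. Miao et al. (2018) prove identification by applying completeness to the residual of a bridge function, and prove existence through Picard's theorem (Kress, 1999, Theorem 15.18). Xu et al. (2021) and Bozkurt et al. (2025) take the same route to existence. Xu and Gretton adapt both arguments, with the outcome as the second proxy. The series in our existence proof is Picard's.

*Single proxy control* (Park et al., 2024), which builds on Tchetgen Tchetgen (2014), assumes that the proxy is independent of a binary treatment given a potential outcome. The last step of our identification proof is their argument, as extended to general treatments by Xu and Gretton. We recall that Park et al. motivate their assumption by a strictly monotone outcome mechanism, and Xu and Gretton note that invertible mechanisms are informative. Our reduction uses the converse, that an informative mechanism must be invertible. Vollmer et al. (2026) obtain single proxy identification under a different assumption, a known proxy mechanism.

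*Complete statistics* provide the device for this converse. Applying completeness to a variable minus its conditional expectation is the classical way to show that a complete sufficient statistic is minimal (Lehmann and Scheffé, 1950; Bahadur, 1957). We are not aware of an earlier use of it to merge the two cases of this theorem.

## 2 Preliminaries

**Notation.** All variables take values in standard Borel spaces, and all functions are measurable. We fix an arbitrary treatment value $a$. We write $P,\mathbb E$ for the population law and expectation, and $P_a,\mathbb E_a$ for the law and expectation given $A=a$.

### 2.1 Problem Setting

Let $A$ be the treatment, $Y\in\mathbb R$ the outcome, $W$ the proxy and $U$ the hidden confounder. The model of Xu and Gretton has three standing assumptions.

**Assumption 2.1.** $W\perp\!\!\!\perp (A,Y)\mid U$.

**Assumption 2.2.** For every square integrable $l(U)$,
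$$\mathbb E_a[l(U)\mid W]=0\quad P_a\text{-a.s.}\quad\Longleftrightarrow\quad l(U)=0\quad P\text{-a.s.}$$

**Assumption 2.3.** $Y=\gamma_0(A,U)$ for a deterministic function $\gamma_0$.

Square integrability in Assumption 2.2 refers to $P_a$, as in their existence proof. The potential outcome and the *structural function* are
$$T:=Y^{(a)}=\gamma_0(a,U),\qquad f_{\rm struct}(a)=\mathbb E[T].$$
Thus $T$ is a function of $U$, and $Y=T$ under $P_a$.

### 2.2 Conditioning on the Treatment

Equations between conditional expectations hold almost surely. (Appendix C proves the main theorem when they are imposed pointwise instead.) Taking $l=\mathbf 1_B$ in Assumption 2.2 gives
$$P_a(U\in B)=0\quad\Longleftrightarrow\quad P(U\in B)=0. \tag{1}$$
For functions of $U$, "almost surely" therefore means the same under both laws.

For $V=U$ or $V=T$, the relation $W\perp\!\!\!\perp A\mid V$ allows $A=a$ to be dropped from the conditioning:
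$$\mathbb E_a[f(W)\mid V]=\mathbb E[f(W)\mid V] \tag{2}$$
whenever $f(W)$ is integrable under both laws. This is automatic if $P(A=a)>0$. Otherwise it is what conditional independence means at the prescribed point $a$, and Xu and Gretton use it in the same way.

## 3 Identification

We call $h$ a *bridge function* at $a$ if $h(a,W)$ is $P_a$-integrable and
$$\mathbb E_a[h(a,W)\mid Y]=Y. \tag{3}$$

**Theorem 3.1** (Xu and Gretton, 2025, Theorem 3.1). *Under Assumptions 2.2 and 2.3, and the regularity Assumptions A.1 and A.2 in Appendix A.1, a bridge function exists.*

The original statement also includes Assumption 2.1, which is not needed. The proof is in Appendix A.1.

Bridge functions need not be unique, so we must show that they all have the same partial average $\mathbb E[h(a,W)]$. A linear example shows the mechanism.

**The linear setting.** Let $Y=\alpha A+\beta U$ with $\beta\ne0$. Then $U=(T-\alpha a)/\beta$, so conditioning on $U$ is the same as conditioning on $T$. Assumption 2.1 therefore lets us drop $A=a$ from (3), leaving $\mathbb E[h(a,W)\mid T]=T$. Taking expectations gives $f_{\rm struct}(a)$, and we never had to solve for $h$.

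**The general setting.** The same reasoning proves the main theorem.

**Theorem 3.2** (Xu and Gretton, 2025, Theorem 3.3). *In the setting of Section 2, suppose that one of the following holds:*

*(i) $W\perp\!\!\!\perp A\mid Y^{(a)}$;*

*(ii) the outcome is informative, that is, for every square integrable $l(U)$,*
$$\mathbb E_a[l(U)\mid Y]=0\quad P_a\text{-a.s.}\quad\Longleftrightarrow\quad l(U)=0\quad P\text{-a.s.}$$

*Then every bridge function $h$ satisfies $\mathbb E[h(a,W)]=f_{\rm struct}(a)$.*

As in the original, the statement presupposes that the partial average exists, meaning that $h(a,W)$ is $P$-integrable. We need no higher moment, and we use (ii) only for bounded $l$. Assumption 2.2 enters only through (1), which also follows from (ii) by taking indicators. The proof is in Appendix A.2.

**Relation between the two conditions.** The proof shows that under (ii), $U$ and $T$ generate the same events up to null sets. Conversely, if they do, then $\mathbb E_a[l(U)\mid Y]=l(U)$, and (ii) follows from (1). An outcome is therefore informative exactly when it determines the confounder.

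Condition (i) is strictly weaker. Let $U=(U_1,U_2)$ be uniform on $\{0,1\}^2$, and set
$$W=U,\qquad P(A=1\mid U)=\frac{1+U_1}{3},\qquad Y=A+U_1,$$
with $A$ binary. Assumptions 2.1–2.3 hold. So does (i), because $T=a+U_1$ and $U_2$ is independent of $(A,U_1)$. However, $l(U)=U_2-\tfrac12$ violates (ii).

## 4 Conclusion

Under deterministic confounding, an informative outcome is a relabeling of the confounder. The two cases of the theorem of Xu and Gretton are therefore nested, and the single proxy control identity proves both. Existence of a bridge function comes from the same fact that functions of the outcome are functions of the confounder.

## Appendix A: Proofs of Identifiability

### A.1 Existence of a bridge function

Define
$$C_a:L^2(P_{W\mid A=a})\to L^2(P_{Y\mid A=a}),\qquad (C_af)(Y)=\mathbb E_a[f(W)\mid Y],$$
and let $I(y)=y$. Equation (3) reads $C_ah(a,\cdot)=I$. The following are the two regularity assumptions of Xu and Gretton.

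**Assumption A.1.** $C_a$ is compact with singular system $(\mu_n,\varphi_n,g_n)$. That is, $\mu_n>0$, the families $(\varphi_n)$ and $(g_n)$ are orthonormal, and $C_af=\sum_n\mu_n\langle f,\varphi_n\rangle g_n$.

**Assumption A.2.** $I\in L^2(P_{Y\mid A=a})$ and $\sum_n\mu_n^{-2}\langle I,g_n\rangle^2<\infty$.

*Proof of Theorem 3.1.* By Assumption A.2, the series $h_0(a,\cdot)=\sum_n\mu_n^{-1}\langle I,g_n\rangle\varphi_n$ converges in $L^2$. Its residual
$$r=I-C_ah_0(a,\cdot)=I-\sum_n\langle I,g_n\rangle g_n$$
is orthogonal to every $g_n$. Hence, for every bounded $f$,
$$\mathbb E_a[r(Y)f(W)]=\langle r,C_af\rangle=0,$$
which says that $\mathbb E_a[r(Y)\mid W]=0$. Under $P_a$, the variable $r(Y)=r(\gamma_0(a,U))$ is a square integrable function of $U$. It therefore vanishes by Assumption 2.2 and (1), and this is (3). ∎

When the assumptions hold for every $a$, the formula defines $h_0(a,\cdot)$ for every $a$.

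### A.2 Recovery of the structural function

*Proof of Theorem 3.2.* We first show that (ii) implies (i). For a measurable set $B$, consider
$$\mathbf 1_B(U)-P_a(U\in B\mid T).$$
This is a bounded function of $U$, since $T$ is a function of $U$. Under $P_a$, its conditional mean given $Y=T$ is zero. By (ii), it vanishes almost surely. Thus every event $\{U\in B\}$ agrees almost surely with an event determined by $T$. By (1), conditioning on $U$ is then the same as conditioning on $T$ under either law, so the relation $W\perp\!\!\!\perp A\mid U$ from Assumption 2.1 is exactly (i).

Now assume (i). By (2), and then (3) with $Y=T$,
$$\mathbb E[h(a,W)\mid T]=\mathbb E_a[h(a,W)\mid T]=T.$$
This holds $P$-almost surely by (1). Taking expectations gives $\mathbb E[h(a,W)]=\mathbb E[T]=f_{\rm struct}(a)$. ∎

## Appendix B: Connection to the Earlier Proofs

**Identification.** The shortest earlier proof that we know combines two identification arguments. Case (i) is the argument of Park et al., which is the last paragraph of Appendix A.2. Case (ii) is the argument of Miao et al. with $Y$ as the second proxy. It rewrites (3) as a conditional moment equation for $\mathbb E[h(a,W)\mid U]-\gamma_0(a,U)$, applies completeness to obtain a second bridge equation at the level of $U$, and averages that equation.

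That argument can also be written briefly, so our gain here is mainly in structure. The second bridge equation and the second averaging step disappear, and completeness is applied to a function involving neither $h$ nor $W$. The earlier argument must also know in advance that its residual is square integrable. Our test function is bounded, so all integrable bridge functions are covered.

**Existence.** Xu and Gretton introduce a second operator and identify it as the adjoint of $C_a$, using two computations that condition on $U$ and invoke Assumption 2.1. They then show that $I$ is orthogonal to its null space and apply Picard's theorem. Appendix A.1 keeps their use of completeness on a function of $\gamma_0(a,U)$ but applies it to one explicit residual. The adjoint, the null space lemma, the appeal to Picard's theorem and Assumption 2.1 all drop out.

## Appendix C: Pointwise Conditional Expectations

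Xu and Gretton write their equations "for all $y$." Their existence proof gives an equality in $L^2$, which is why we read these equations almost surely. Theorem 3.2 also holds under the pointwise reading, and then Assumption 2.2 is not needed at all.

Let $K(u,\cdot)$ be the law of $W$ given $U=u$. Suppose that a kernel $Q_y$, the law of $(U,W)$ given $A=a$ and $Y=y$, is prescribed for every $y$. In this reading, Assumptions 2.1 and 2.3 say that under each $Q_y$, the law of $W$ given $U$ is $K$ and $T=y$. Equation (3) and the left side of (ii) are imposed for every $y$. Condition (i) says that $Q_y(W\in\cdot)$ is a conditional law of $W$ given $T=y$ under $P$.

Assume (ii), and let $D$ be a measurable set. The bounded function
$$l(u)=K(u,D)-Q_{\gamma_0(a,u)}(W\in D)$$
has mean zero under every $Q_y$. Hence $P(W\in D\mid U)=Q_T(W\in D)$ holds $P$-almost surely, and conditioning on $T$ gives (i). Under (i), equation (3) gives $\mathbb E[h(a,W)\mid T]=T$, and taking expectations completes the proof. ∎
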